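# Dichotomy Theorems for the Enumeration of Supported Solutions in Multi-Criteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the solutions that minimize some weighted sum of the criteria can be enumerated efficiently, the number of criteria being part of the input. We prove two classifications.

The first covers every polynomial-time solvable class of problems that is closed under adding parallel elements and whose solutions have pairwise incomparable supports. Under the Exponential Time Hypothesis (ETH), enumeration in polynomial total time is possible exactly when adjacent solutions differ in a bounded number of elements. In that case reverse search gives polynomial-time delay and polynomial space. The same reduction shows that the multi-criteria assignment problem has no polynomial total time algorithm unless P = NP, which answers a question of Okamoto and Uno.

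The second covers every class of bounded linear programs, when the input may restrict the weights by linear inequalities. Here polynomial total time unconditionally implies polynomial-time delay and polynomial space. Under a non-uniform ETH, both are possible exactly when all neighbors of a vertex can be listed in polynomial time. Both classifications also hold for the nondominated extreme points in objective space.

## 1 Introduction

A basic task in multi-criteria optimization is to enumerate the *supported* solutions, those which minimize some weighted sum of the criteria. A closely related task is to enumerate the nondominated extreme points in objective space. The output can be exponentially large, so we ask for polynomial total time or, better, for polynomial-time delay and polynomial space.

Earlier positive results follow two lines. The first fixes the number of criteria. Bökler & Mutzel [4] showed that the extreme points can then be enumerated in polynomial total time whenever the weighted sum problem is polynomially solvable. Könen & Stiglmayr [13] treated the supported solutions of integer flow problems.

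The second line walks between adjacent solutions. Okamoto & Uno [16] used the reverse search of Avis & Fukuda [1] to obtain polynomial-time delay and polynomial space with any number of criteria. Their method covers spanning trees, matroids, submodular systems and non-degenerate linear programs. See Bachtler, Fritz & Ruzika [2] for a recent adjacency-based method with two criteria. Okamoto and Uno pointed out that their algorithm depends on each solution having only polynomially many neighbors. They left open the assignment problem, where this fails.

On the negative side, Khachiyan, Boros, Borys, Elbassioni & Gurvich [12] proved that vertex enumeration is hard for unbounded polyhedra. Bökler, Ehrgott, Morris & Mutzel [3] proved hardness for the whole Pareto front of the shortest path problem. Related decision problems were shown to be hard by Freund & Orlin [6] (polytope containment) and by Hladík [9] (optimality of a degenerate vertex for all costs in a box). These results do not tell us for which problems the supported solutions can be enumerated.

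We show, in two general settings, that the condition of Okamoto and Uno is necessary. Throughout, the number of criteria is part of the input, as in [16].

The first setting consists of polynomial-time solvable problems that allow parallel elements and whose solutions have pairwise incomparable supports. Under ETH, such a problem is tractable if and only if adjacent solutions differ in a bounded number of elements (Theorem 8). The reduction is short. For assignments, shortest paths and arborescences it needs only P ≠ NP (Theorem 4). Thus even the directed version of the spanning tree problem of [16] is intractable.

The second setting, which contains our main result, needs no closure assumption. Take any class of bounded linear programs, and allow the input to restrict the weights by linear inequalities. We prove that if any algorithm solves this problem in polynomial total time, then reverse search solves it with polynomial-time delay and polynomial space. This implication is unconditional. Under a non-uniform ETH, the tractable classes are exactly those in which all neighbors of a vertex can be listed in polynomial time (Theorem 12). The same classification holds for unrestricted weights if we may split one slack variable or, for 0/1 polytopes, one variable (Theorem 13).

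The difficulty in the second setting is that a reduction cannot build gadgets in the feasible region, since the class prescribes it. We use the dual of the given program to make the weights evaluate a Boolean circuit on the neighbors of a vertex. The idea of classifying all classes of instances at once is borrowed from constraint satisfaction; see Grohe [7].

Section 2 gives the definitions. Section 3 proves the lower bounds for problems with parallel elements. Section 4 describes the algorithm and completes the first classification. Section 5 proves the second, and Section 6 lists open questions.

## 2 Preliminaries

We write $L$ for the input length and $N$ for the number of outputs. An algorithm runs in *polynomial total time* if it halts within $(L+N)^{O(1)}$ steps. It has *polynomial-time delay* if it spends $L^{O(1)}$ steps before the first output, between consecutive outputs, and after the last. Space means working space.

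A *class* $\mathcal C$ is a set of strings, called codes, each describing a non-empty rational polytope $P\subseteq\mathbb R^n_+$. We require the following.

- The dimension $n$ and the encoding lengths of the vertices are polynomially bounded in the length of the code.
- Linear functions can be minimized over $P$ in polynomial time.
- The supports $\operatorname{supp}x=\{i: x_i>0\}$ of distinct vertices are incomparable under inclusion.

Membership in $\mathcal C$ is a promise and need not be decidable. Examples are the convex hulls of spanning trees, of perfect matchings, of arborescences, and of $s$–$t$ paths in acyclic digraphs.

In a *class of linear programs*, each code is a rational system describing a non-empty bounded set $P=\{x: Ax=b,\ x\ge0\}$. The three requirements then hold automatically. Moreover, the smallest face containing two vertices $p$ and $v$ is

$$\{x\in P:\ \operatorname{supp}x\subseteq \operatorname{supp}p\cup\operatorname{supp}v\}. \tag{1}$$

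So $p$ and $v$ are adjacent if and only if this face has no third vertex.

Let $\Lambda=\{\lambda\in\mathbb R^k_+:\sum_j\lambda_j=1\}$. We study two problems, each in two forms.

> **Problem: MC($\mathcal C$)**
> **Input:** $P\in\mathcal C$ and a matrix $C\in\mathbb Q^{k\times n}$, whose rows are the criteria.
> **Enumerate (solution form):** the vertices of $P$ that minimize $\lambda^\top Cx$ for some $\lambda\in\Lambda$.
> **Enumerate (outcome form):** the vertices of $CP+\mathbb R^k_+$.

> **Problem: RMC($\mathcal C$)** (restricted weights)
> **Input:** $P$ and $C$ as above, and a polytope $W\subseteq\Lambda$ of dimension $k-1$, given by inequalities.
> **Enumerate (solution form):** the vertices of $P$ that minimize $\lambda^\top Cx$ for some $\lambda\in W$.
> **Enumerate (outcome form):** the vertices of $D=CP+K$, where $K=\{g:\lambda^\top g\ge0\text{ for all }\lambda\in W\}$.

The solution form of MC is the problem of [16], and its outcome form is the problem of [4]. MC is the case $W=\Lambda$ of RMC. The problem RMC describes partial preference information or, equivalently, optimization with respect to the ordering cone $K$. The outputs of the solution form are called *supported*.

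Our lower bounds use the following hypotheses (see [10]), where $m$ is the number of variables.

- *ETH:* for some $\theta>0$, 3-SAT cannot be solved in time $O(2^{\theta m})$.
- *Strong ETH (SETH):* for every $\varepsilon>0$ there is an $s$ such that $s$-SAT cannot be solved in time $O(2^{(1-\varepsilon)m})$.
- *Non-uniform ETH:* for some $\theta>0$ and all sufficiently large $m$, every Boolean circuit deciding 3-SAT on $m$ variables has size at least $2^{\theta m}$.

The next lemma lets each reduction treat both forms at once.

**Lemma 1.** *Let $X$ be a set of vertices of $P$.*

1. *If every supported vertex belongs to $X$, then every output belongs to $X$ (to $CX$ in the outcome form).*
2. *If for some $\lambda\in W$ no member of $X$ is optimal, then some output does not belong to $X$ (to $CX$ in the outcome form).*

*Proof.* Only the outcome form needs an argument. A vertex of $D$ is the unique minimizer over $D$ of some non-zero linear function. This function is non-negative on $K$, so it is a positive multiple of some $\lambda\in W$. Hence the vertex is the image of a supported vertex, which gives the first claim.

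Since $W$ has dimension $k-1$, the polyhedron $D$ is pointed. For $\lambda\in W$, the minimum of $\lambda^\top y$ over $D$ is therefore attained at a vertex. It equals the minimum of $\lambda^\top Cx$ over $P$, which gives the second claim. □

An algorithm with a non-decreasing total time bound $T(L,N)$ distinguishes these two cases. We run it for $T(L,|X|)$ steps and check whether it has halted with all outputs in $X$, or in $CX$. This time-out argument is due to Lawler, Lenstra & Rinnooy Kan [14].

## 3 Lower Bounds from Large Exchanges

For a vector $r$ of $n$ positive integers, let $|r|=\sum_i r_i$. The *replication* $P[r]$ has $r_i$ copies of the coordinate $i$:

$$P[r]=\Bigl\{x'\ge0:\ \Bigl(\sum_{j=1}^{r_i}x'_{i,j}\Bigr)_{i=1}^n\in P\Bigr\}.$$

A *copy* of a vertex $u$ of $P$ is obtained by placing each value $u_i$ entirely on one copy of the coordinate $i$. These points are exactly the vertices of $P[r]$. Indeed, every linear function is minimized at one of them, and the copies of $u$ are the vertices of the face lying over $u$, which is a product of simplices.

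A class is *closed under replication* if, for each fixed $P\in\mathcal C$, every $P[r]$ has a code in $\mathcal C$ that can be written in time $|r|^{1+o(1)}$. For graphs this means allowing parallel edges, and for linear programs it means allowing repeated columns. With a single criterion replication is harmless, since only a cheapest copy matters.

The *exchange number* $\operatorname{ex}(\mathcal C)$ is the supremum of $|\operatorname{supp}v\setminus\operatorname{supp}p|$ over all $P\in\mathcal C$ and all ordered pairs $p,v$ of adjacent vertices. It is 1 for matroid bases and for non-degenerate linear programs.

### 3.1 The Reduction

**Lemma 2.** *Let $p$ and $v$ be adjacent vertices of $P$ with $|\operatorname{supp}v\setminus\operatorname{supp}p|=t$. Let $\psi$ be a CNF formula with $m$ variables and $q\ge1$ clauses. There is an instance of MC with $2m$ criteria on a replication $P[r]$, where $|r|\le n+q+t2^{\lceil m/t\rceil}$, such that $p$ has $q$ copies and the following hold.*

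1. *If $\psi$ is unsatisfiable, then only copies of $p$ are supported.*
2. *If $\psi$ is satisfiable, then for some weight no copy of $p$ is optimal.*

*Proof.* Let $I=\operatorname{supp}v\setminus\operatorname{supp}p$. By incomparability we can choose $i_0\in I$ and $e\in\operatorname{supp}p\setminus\operatorname{supp}v$. Divide the variables into blocks $B_i$, $i\in I$, of size at most $\lceil m/t\rceil$.

We make one copy $(e,\gamma)$ of $e$ for each clause $\gamma$. For $i\in I$, we make one copy $(i,\alpha)$ for each truth assignment $\alpha$ of $B_i$. No other coordinate is replicated. Thus $p$ has one copy $p^\gamma$ for each clause, and $v$ has one copy $v^a$ for each assignment $a$ of all variables.

There is one criterion for each literal $\ell$. Its costs are given in Table 1, where a bracket is 1 if its condition holds and 0 otherwise.

**Table 1.** Costs in the criterion of the literal $\ell$.

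| $(e,\gamma)$ | $(i,\alpha)$ | other coordinates |
|---|---|---|
| $(m+1)[\ell\in\gamma]/p_e$ | $\bigl([i=i_0]+(m+1)[\alpha\text{ makes }\ell\text{ false}]\bigr)/v_i$ | $0$ |

Since $pv$ is an edge, there is a rational vector $g$ with $g^\top v=g^\top p$ and $g^\top u\ge g^\top p+1$ for all other vertices $u$. In every criterion, we add $(m+2)g_i$ to the cost of every copy of each coordinate $i$.

Fix $\lambda\in\Lambda$ and subtract the constant $(m+2)g^\top p$ from all objective values. Then

$$\operatorname{cost}(p^\gamma)=(m+1)\sum_{\ell\in\gamma}\lambda_\ell,\qquad \operatorname{cost}(v^a)=1+(m+1)\sum_{\ell\text{ false under }a}\lambda_\ell .$$

Every other vertex costs at least $m+2$, so it is never optimal.

If $a$ falsifies a clause $\gamma$, then $\operatorname{cost}(v^a)\ge\operatorname{cost}(p^\gamma)+1$ for every $\lambda$. This proves the first claim. If $a$ satisfies $\psi$, put weight $1/m$ on each true literal. Then $v^a$ costs 1, while each $p^\gamma$ costs at least $(m+1)/m$. This proves the second. □

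**Theorem 3.** *Let $\mathcal C$ be closed under replication. The following hold for both forms of MC($\mathcal C$).*

1. *If $\operatorname{ex}(\mathcal C)=\infty$, there is no polynomial total time algorithm unless ETH fails.*
2. *If $\operatorname{ex}(\mathcal C)\ge t\ge2$ and $\varepsilon>0$, there is no algorithm with total time $O(L^{t-\varepsilon}N^{O(1)})$ unless SETH fails.*

*Proof.* Fix one polytope in $\mathcal C$ with an edge along which at least $t$ coordinates enter the support. Apply Lemma 2 to an $s$-CNF formula, where $s$ is fixed, so that $q=m^{O(1)}$. The instance is written in time $2^{(1+o(1))m/t}$.

Suppose an algorithm has total time $O(L^aN^{O(1)})$ with $a\ge1$. By Lemma 1 and the time-out argument, it decides the formula in time $2^{(1+o(1))am/t}$. In the first case $a$ is fixed and $t$ can be arbitrarily large. In the second case we take $a=\max\{1,t-\varepsilon\}$, and $a/t<1$ does not depend on $s$. □

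### 3.2 Assignments, Paths and Arborescences

When edges with large exchanges are easy to construct, the assumption P ≠ NP suffices. For paths, our graph has the shape used in [3] for the whole Pareto front: a chain of binary choices in parallel with a few direct routes.

**Theorem 4.** *Unless P = NP, neither form of MC can be solved in polynomial total time for any of the following, even with non-negative integer costs written in unary:*

1. *perfect matchings of a simple bipartite graph, which may be required to be series-parallel, or to be complete;*
2. *$s$–$t$ paths of an acyclic directed multigraph;*
3. *spanning arborescences, with a given root, of a directed multigraph.*

*Proof.* We apply Lemma 2 with $t=m\ge2$, so that each block is one variable. It suffices to give $P$, $p$, $v$ and $g$.

For matchings, take a cycle with $2m$ edges, its two perfect matchings, and $g=0$.

For paths, take two internally disjoint routes with the same ends. The route $p$ has one arc, the route $v$ has $m$ arcs, and $g=0$.

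For arborescences, take a bidirected path on $m$ nodes and a root with an arc to each end. Exactly two arborescences use only one root arc. They are disjoint and have $m$ arcs each. Let these be $p$ and $v$, and let $g$ count the root arcs.

In each case the instance is built in polynomial time and has non-negative integer costs of value $O(m)$. By Lemma 1, a polynomial total time algorithm would decide SAT in polynomial time.

To make the bipartite graph simple, replace each edge by a path of three edges and put its cost on the first of them. Perfect matchings correspond bijectively, with the same costs, and the graph is series-parallel. To make it complete, give each missing edge the cost $m+3$ in every criterion. Each original matching costs at most $m+2$ in every criterion, so no new matching is supported. □

## 4 The Proposed Algorithm

We now show that reverse search needs only an algorithm for the following problem. Vertices are encoded canonically by bit strings of a common polynomial length.

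> **Problem: NeighborSearch($\mathcal C$)**
> **Input:** $P\in\mathcal C$, a vertex $p$ of $P$, and a Boolean circuit $\varphi$.
> **Question:** Does $p$ have a neighbor $v$ with $\varphi(v)=1$?

For the solution form we use the lexicographically maximum weights of [16]. For the outcome form we shoot rays along candidate edge directions, as Emiris, Fisikopoulos & Gärtner [5] do. The additional point is that a parent can be computed without listing any neighbors.

We use the equivalence of separation and optimization for rational polyhedra whose inequalities have polynomial encoding length [8, Theorem 6.4.9]. Given either oracle, the dimension, a relative interior point and a lexicographic optimum can also be computed in polynomial time [8, Section 6.5]. We call a polyhedron with such polynomial-time oracles *accessible*.

Accessibility is preserved by a constant number of intersections, linear images and preimages, and Minkowski sums. If $Q$ is accessible and $y\in Q$ has polynomial encoding length, then the normal cone

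$$N_Q(y)=\{h: y\text{ minimizes }h\text{ over }Q\}$$

is accessible, because separation for it is optimization over $Q$. For the same reason, its dual cone, the tangent cone $T_Q(y)$, is accessible.

For a vector $a$, the *$a$-order* compares points $y$ lexicographically by the key $(a^\top y,y_1,y_2,\dots)$.

**Lemma 5.** *Let $Q$ be a non-empty accessible polyhedron with $a^\top g>0$ for each of its non-zero recession directions $g$. Given a vertex $y$ that is not the smallest point of $Q$ in the $a$-order, we can compute a smaller adjacent vertex in polynomial time.*

*Proof.* Choose $h$ in the interior of $N_Q(y)$. The vertices of the polytope $\{g\in T_Q(y):h^\top g=1\}$ are the directions of the edges at $y$. Compute its smallest point $g$ in the $a$-order, which is a vertex. Since $Q$ has a point smaller than $y$, the key of $g$ is lexicographically negative. In particular $a^\top g\le0$, so the edge in direction $g$ is bounded. Return its other end. □

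We fix one deterministic implementation of this procedure.

**Lemma 6.** *In either form of RMC, the outputs are the nodes of a rooted tree with the following properties.*

1. *The root, and the parent of any other node, can be computed in polynomial time.*
2. *For each node we can compute in polynomial time a vertex $x$ of $P$ and a circuit $f$. On every vertex of $P$, the circuit returns a child of the node or "none". Every child equals $f(v)$ for some neighbor $v$ of $x$.*

*Proof.* We begin with the solution form. For a vertex $x$, the set $W(x)=\{\lambda\in W:C^\top\lambda\in N_P(x)\}$ is accessible. It is non-empty exactly when $x$ is supported. In that case let $\lambda_x$ be its lexicographically maximum point, and let $F_x$ be the optimal face of $P$ for the weight $\lambda_x$. Let $\lambda^*$ be the lexicographically maximum point of $W$, and put $a=C^\top\lambda^*$.

The root is the smallest point of $P$ in the $a$-order. If a supported vertex $x$ is not the smallest point of $F_x$, its parent $x'$ is given by Lemma 5 applied to $F_x$. Then $\lambda_x\in W(x')$. So $x'$ is supported, and it is smaller than $x$ in the $a$-order. Hence the parent relation has no cycles.

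Suppose that $x$ is the smallest point of $F_x$. Then $x$ is optimal for $(1-\varepsilon)\lambda_x+\varepsilon\lambda^*$ when $\varepsilon>0$ is small. The maximality of $\lambda_x$ forces $\lambda_x=\lambda^*$, so $x$ is the root. We have therefore defined a tree.

Every child of $x$ is a neighbor of $x$. We let $f(v)=v$ if $v$ is supported and has parent $x$, and "none" otherwise.

For the outcome form, choose $a$ in the relative interior of $W$. Then $a^\top g>0$ for all non-zero $g\in K$. The root is the smallest point of $D$ in the $a$-order, and parents are given by Lemma 5 applied to $D$.

A vertex $y$ of $D$ is a vertex of $CP$, so its preimage in $P$ is a face. Let $x$ be the lexicographically smallest vertex of this face. We have

$$T_D(y)=\operatorname{cone}\{C(v-x): v\text{ a neighbor of }x\}+K.$$

A child of $y$ is joined to $y$ by a bounded edge. The direction of this edge spans an extreme ray of $T_D(y)$ and is not in $K$. It is therefore a positive multiple of $C(v-x)$ for some neighbor $v$.

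To compute $f(v)$, maximize $\tau$ subject to $y+\tau C(v-x)\in D$. If the maximum is finite and gives a vertex of $D$ with parent $y$, return this vertex. Otherwise return "none". Vertices are recognized by having a full-dimensional normal cone.

In both forms $f$ is computable in polynomial time, so a circuit for it can be constructed in polynomial time. □

**Theorem 7.** *If NeighborSearch($\mathcal C$) is solvable in polynomial time, then both forms of RMC($\mathcal C$) are solvable with polynomial-time delay and polynomial space. If instead a list of vertices containing all neighbors of a given vertex can be generated in time $T$ and polynomial space, then both forms are solvable with delay $T\cdot L^{O(1)}$ and polynomial space.*

*Proof.* Order the children of each node by their encodings. We need to find the first child, and the first child after a given one.

NeighborSearch decides whether some neighbor $v$ of $x$ yields a child $f(v)$ that comes after a given child and has a prescribed prefix. Polynomially many such questions find the required child, or show that there is none. Under the second assumption, we evaluate $f$ on the list as it is generated and retain the best candidate.

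Together with the parent function, this gives a depth-first traversal that stores only a constant number of nodes and the parity of the depth. As in [15], we output a node on entering it if its depth is even, and on finally leaving it otherwise. Then only a constant number of moves separate consecutive outputs. □

We can now state the first classification.

**Theorem 8.** *Assume ETH, and let $\mathcal C$ be closed under replication. For each of MC($\mathcal C$) and RMC($\mathcal C$), in either form, the following are equivalent.*

- *(a) The problem is solvable in polynomial total time.*
- *(b) The problem is solvable with polynomial-time delay and polynomial space.*
- *(c) $\operatorname{ex}(\mathcal C)$ is finite.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3.

Let $\operatorname{ex}(\mathcal C)=t<\infty$. The support of a neighbor of $p$ is obtained from $\operatorname{supp}p$ by adding at most $t$ coordinates and deleting at most $t$. For each of these at most $(n+1)^{2t}$ sets, compute a vertex that minimizes the sum of the coordinates outside the set. By incomparability, a vertex with exactly that support is the unique minimizer. So the list contains all neighbors, and Theorem 7 gives (b). □

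The bounds also determine the dependence on the exchange number and on the number of neighbors.

**Corollary 9.** *The following hold for both forms of MC and every $\varepsilon>0$.*

1. *Let $\mathcal C$ be a class of linear programs, closed under replication, with $2\le\operatorname{ex}(\mathcal C)=t<\infty$. Delay $L^{t+O(1)}$ is achievable in polynomial space, where the additive constant is absolute. Under SETH, total time $O(L^{t-\varepsilon}N^{O(1)})$ is not achievable.*
2. *For a simple bipartite graph with a perfect matching, let $\Delta$ be one plus the maximum number of alternating cycles of a perfect matching. For the assignment problem, delay $\Delta\cdot L^{O(1)}$ is achievable in polynomial space. Under SETH, total time $\Delta^{1-\varepsilon}(L+N)^{O(1)}$ is not achievable.*

*Proof.* By (1), a neighbor $v$ of $p$ is determined by $I=\operatorname{supp}v\setminus\operatorname{supp}p$. It is the unique maximizer of $\sum_{i\in I}x_i$ over the points of $P$ with support in $\operatorname{supp}p\cup I$. There are at most $(n+1)^t$ sets $I$ to try. Theorems 7 and 3 now give the first claim.

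By (1), the neighbors of a perfect matching correspond to its alternating cycles. These are the directed cycles of the usual orientation, and Johnson's algorithm [11] lists them with polynomial delay and space. For the lower bound, the series-parallel instance in Theorem 4 has polynomial size and only $2^m+q$ perfect matchings. Hence $\Delta\le2^m+q$, and the time-out argument applies. □

## 5 Generalization to Arbitrary Classes of Linear Programs

Without replication, the exchange number no longer decides tractability. For example, even cycles have unbounded exchange number but only two perfect matchings each. In this section we prove the converse of Theorem 7 for every class of linear programs.

### 5.1 Evaluating a Circuit with the Weights

Fix an instance $(P,p,\varphi)$ of NeighborSearch with $P=\{x:Ax=b,\ x\ge0\}$. We may assume that $P$ is not a single point. Let $Z=\{i:p_i=0\}$, and write $x_Z$ for the restriction of $x$ to $Z$.

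For a vertex $u$, let $\sigma(u)=Z\cap\operatorname{supp}u$. Let $z^u\in\{0,1\}^Z$ be the vector that is 0 exactly on $\sigma(u)$. The set $\sigma(u)$ is non-empty for $u\ne p$. By (1), a vertex $v\neq p$ is a neighbor of $p$ if and only if no vertex $u\notin\{p,v\}$ has $\sigma(u)\subseteq\sigma(v)$.

As in the proof of Corollary 9, a neighbor $v$ can be computed from $z^v$ in polynomial time. So we can construct a circuit $\tilde\varphi$ of NAND gates with $\tilde\varphi(z^v)=\varphi(v)$ for all neighbors $v$.

We also fix a rational affine function $d$ of polynomial encoding length with $d(p)=0$ and $d\ge0$ on $P$. Two choices of $d$ will be used later. A vertex $v$ is *good* if it is a neighbor of $p$, $d(v)>0$, and $\varphi(v)=1$.

By the usual determinant bounds, we can compute a rational $\delta\in(0,1)$ of polynomial length with the following property. For every vertex $u$, each of the numbers $u_i$ and $d(u)$ is either 0 or lies in $[\delta,1/\delta]$.

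Linear inequalities can simulate a circuit when its inputs are integral, but they cannot force integrality everywhere. We force it only for those cost vectors at which a vertex $u$ with $d(u)>0$ ties with $p$. To do so, we impose on $z\in[0,1]^Z$ the conditions

$$z^\top x_Z+x_i\ \ge\ \delta^2(1-z_i)\,d(x)\qquad\text{for all } i\in Z\text{ and all }x\in P. \tag{2}$$

**Lemma 10.**

1. *For every neighbor $v$ of $p$, the vector $z^v$ satisfies (2).*
2. *Let $z\in[0,1]^Z$ satisfy (2), and let $u$ be a vertex with $d(u)>0$ and $z^\top u_Z=0$. Then $z=z^u$, and $u$ is a neighbor of $p$.*

*Proof.* For the first claim it suffices to check (2) at each vertex $x=u$. The right side is zero if $u=p$ or $i\notin\sigma(v)$, and it is at most $\delta$ in all cases. So let $u\ne p$ and $i\in\sigma(v)$. If $u=v$, then $u_i\ge\delta$. Otherwise $\sigma(u)\not\subseteq\sigma(v)$, and hence $(z^v)^\top u_Z\ge\delta$.

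For the second claim, $z^\top u_Z=0$ implies that $z$ vanishes on $\sigma(u)$. For $i\in Z\setminus\sigma(u)$, condition (2) at $x=u$ reads $0\ge\delta^2(1-z_i)d(u)$, so $z_i=1$. Thus $z=z^u$.

The face $F=\{x\in P:z^\top x_Z=0\}$ contains $p$ and $u$. Since $d(u)>d(p)$, some neighbor $v$ of $p$ in $F$ has $d(v)>0$. The preceding argument applies to $v$ as well and gives $z=z^v$. Therefore $\sigma(u)=\sigma(v)$. As $v$ is a neighbor of $p$, it follows that $u=v$. □

**Lemma 11.** *In polynomial time we can construct an integer $k$, a rational $\rho>0$, and affine functions $h_1,\dots,h_r$ on $\mathbb R^{k-1}$ with $h_1=0$, such that the following holds. Let*

$$S=\Bigl\{w\in\mathbb R^{k-1}_+:\sum_jw_j\le k-1\Bigr\},\qquad h(w)=\max_j h_j(w),$$

*and let $z(w)$ consist of the first $|Z|$ coordinates of $w$.*

1. *For every good vertex $v$, there is $w^v\in S$ with $z(w^v)=z^v$ and $h(w^v)=0$.*
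2. *For every vertex $u$ with $d(u)>0$ that is not good, and every $w\in S$,*

$$z(w)^\top u_Z+h(w)\,d(u)\ \ge\ \rho. \tag{3}$$

*Proof.* We build a linear system whose variables include $z$, starting with $0\le z\le1$.

For fixed $i$, the inequality in (2) has the form $\alpha_i(z)^\top x\ge\beta_i(z)$, where $\alpha_i$ and $\beta_i$ are affine in $z$. By linear programming duality, it holds for all $x\in P$ if and only if some vector $\pi^i$ satisfies

$$A^\top\pi^i\le\alpha_i(z),\qquad b^\top\pi^i\ge\beta_i(z).$$

These inequalities are linear in $(z,\pi^i)$. We add them for every $i\in Z$, writing $\pi^i$ as a difference of two non-negative vectors.

Next we add the standard linear simulation of $\tilde\varphi$ on the input $z$ (see Valiant [17]). For a NAND gate with inputs $\xi,\xi'$ and output $\zeta$, we require

$$\zeta\ge1-\xi,\qquad \zeta\ge1-\xi',\qquad \zeta\le2-\xi-\xi',\qquad \zeta\le1.$$

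We require the final output to be at least 1. For $z\in\{0,1\}^Z$, these inequalities determine all gate values, and they are feasible exactly when $\tilde\varphi(z)=1$.

If $v$ is good, Lemma 10 shows that $z^v$ extends to a non-negative solution of the whole system. It then has such an extension with all entries at most a computable bound $B$ of polynomial length, independent of $v$. We rescale the dual variables by $B$, so that this solution lies in the unit cube.

Let $w\in\mathbb R^{k-1}$ be the vector of all variables. Write the system as $h_j(w)\le0$ for $j=2,\dots,r$. Since $S$ contains the unit cube, the first claim follows.

Now let $u$ be as in the second claim. Both terms on the left of (3) are non-negative on $S$. Suppose that both vanish at some $w$. Then $w$ solves the system, and Lemma 10 shows that $u$ is a neighbor of $p$ with $z(w)=z^u$. The gate inequalities give $\varphi(u)=1$, so $u$ is good, a contradiction.

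Hence the minimum of the left side of (3) over the compact set $S$ is positive. This minimum is the optimal value of a linear program whose encoding length is bounded by a polynomial independent of $u$. It is therefore at least a computable number $\rho>0$ of polynomial length. □

From now on we identify the simplex $S$ with $\Lambda$ by barycentric coordinates. A cost vector that depends affinely on $w\in S$ is then the weighted sum of $k$ criteria, namely its values at the corners of $S$. We put $\varepsilon=\rho\delta/3$.

### 5.2 The Classification

**Theorem 12.** *Let $\mathcal C$ be any class of linear programs. For either form of RMC($\mathcal C$), the following are equivalent.*

- *(a) RMC($\mathcal C$) is solvable in polynomial total time.*
- *(b) RMC($\mathcal C$) is solvable with polynomial-time delay and polynomial space.*
- *(c) NeighborSearch($\mathcal C$) is solvable in polynomial time.*

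*Under non-uniform ETH, they are also equivalent to the following.*

- *(d) All neighbors of a given vertex of $P\in\mathcal C$ can be listed in time polynomial in the length of the code of $P$.*

*Proof.* Clearly (b) implies (a), and (d) implies (c). By Theorem 7, (c) implies (b).

*(a) implies (c).* Take $d(x)=\sum_{i\in Z}x_i$. This is positive at every vertex other than $p$, so we must decide whether a good vertex exists. Apply Lemma 11. On the given polytope $P$, use the costs and the weight set

$$c_w(x)=z(w)^\top x_Z-\varepsilon\, d(x),\qquad W=\{w\in S: h_j(w)\le\varepsilon\text{ for all }j\}.$$

Note that $c_w(p)=0$ for every $w$.

If a good vertex $v$ exists, then $W$ contains a neighborhood of $w^v$ in $S$, so $W$ has dimension $k-1$. We test this dimension condition and answer "no" if it fails. Otherwise we have an instance of RMC($\mathcal C$).

If no vertex is good, then (3) gives, for every $w\in W$ and every vertex $u\ne p$,

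$$c_w(u)\ \ge\ \rho-(h(w)+\varepsilon)\,d(u)\ \ge\ \rho-2\varepsilon/\delta\ >\ 0.$$

So $p$ is the only supported vertex. If $v$ is good, then $c_{w^v}(v)=-\varepsilon d(v)<0$, so $p$ is not optimal at $w^v$. Lemma 1 with $X=\{p\}$ and the time-out argument distinguish these cases in polynomial time.

*(c) implies (d) under non-uniform ETH.* By asking about prefixes, NeighborSearch lists the neighbors of a vertex in polynomial time per neighbor. It remains to show that their number is polynomially bounded.

Suppose it is not. Then for every $t$ there are codes of arbitrarily large length $\ell$ whose polytope $P$ has a vertex $p$ with at least $\ell^t$ neighbors. Let $V$ be the set of encodings of these neighbors, and put $m=\lfloor t\log_2\ell\rfloor$. Then $|V|\ge2^m$.

We use standard pairwise independent hashing. Let $H$ be a uniformly random affine map over $\mathbb F_2$ from encodings to $\{0,1\}^m$. For fixed $a\in\{0,1\}^m$, let $Y$ count the $v\in V$ with $H(v)=a$. Then $\mu=\mathbb E[Y]\ge1$ and $\mathbb E[Y^2]\le\mu^2+\mu$. Hence

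$$\Pr[Y>0]\ \ge\ \frac{\mu^2}{\mathbb E[Y^2]}\ \ge\ \frac12.$$

With $m+1$ independent maps, a fixed $a$ is missed with probability at most $2^{-m-1}$. By the union bound, there are maps $H_0,\dots,H_m$ whose images of $V$ together cover $\{0,1\}^m$.

A 3-CNF formula $\psi$ on $m$ variables is now satisfiable if and only if the circuit $\bigvee_j\psi(H_j(v))$ accepts a neighbor $v$ of $p$. Hard-wire $P$, $p$ and the maps into the algorithm from (c). This gives a circuit for 3-SAT on $m$ variables of size at most

$$(\ell m)^{\kappa}\ \le\ 2^{\kappa(m+1)/t}\,m^{\kappa},$$

where $\kappa$ does not depend on $t$. For $t>2\kappa/\theta$, this is less than $2^{\theta m}$ for arbitrarily large $m$. That contradicts non-uniform ETH. □

Condition (c) does not mention the form of the problem. So, unconditionally, the solution form and the outcome form of RMC are tractable on exactly the same classes of linear programs.

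### 5.3 Unrestricted Weights

The inequalities on the weights can be replaced by copies of a single variable. For a class $\mathcal C$ of linear programs, let $\mathcal C'$ be either of the following classes.

- **Split slack.** Take a system of $\mathcal C$ and add one equation $x_i+s=U$, where $s\ge0$ is a new variable and $U>\max_{x\in P}x_i$. This bound is redundant. Then replicate only the column of $s$.
- **Split variable.** If every polytope of $\mathcal C$ has 0/1 vertices, take a system of $\mathcal C$ and replicate only one of its columns.

A code in $\mathcal C'$ also records the original system and the operation applied.

**Theorem 13.** *Let $\mathcal C$ be any class of linear programs, and let $\mathcal C'$ be as above. For either form of MC($\mathcal C'$), each of the following is equivalent to conditions (a)–(c) of Theorem 12.*

- *(a′) MC($\mathcal C'$) is solvable in polynomial total time.*
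- *(b′) MC($\mathcal C'$) is solvable with polynomial-time delay and polynomial space.*

*Proof.* Adding a redundant bound changes the polytope only by an affine isomorphism, and we identify corresponding vertices. Clearly (b′) implies (a′).

*(c) implies (b′).* Let $p'$ and $v'$ be adjacent copies of distinct vertices $p$ and $v$. Then $p$ and $v$ are adjacent. Otherwise the face (1) would have a third vertex, and this vertex would have a copy with support in $\operatorname{supp}p'\cup\operatorname{supp}v'$.

To solve NeighborSearch at $p'$, we first test the other copies of $p$. Then we ask whether some neighbor of $p$ has an accepted copy adjacent to $p'$. This condition has a polynomial-size circuit, because only one column is replicated and adjacency can be tested by computing the dimension of (1). Theorem 7 gives (b′).

*(a′) implies (c).* Suppose first that $e$ is a coordinate with $p_e=\max_{x\in P}x_e>0$. Put $d(x)=p_e-x_e$ and apply Lemma 11. We show how to decide whether a good vertex exists.

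Make $r$ copies of $e$, and put $\eta=\varepsilon\delta^2/(2n)$. For $w\in S$, assign the cost

- $z(w)_i+\eta$ to each coordinate $i\in Z$,
- $\varepsilon-h_j(w)$ to the $j$-th copy of $e$, and
- $0$ to every other coordinate.

All weights in $S$ are allowed. The cheapest copy of $e$ costs $\varepsilon-h(w)$. So the cost of the cheapest copy of a vertex $u$, minus that of the cheapest copy of $p$, is

$$\Gamma(w,u)=z(w)^\top u_Z+\eta\sum_{i\in Z}u_i+(h(w)-\varepsilon)\,d(u).$$

Let $u\ne p$ be a vertex that is not good. If $d(u)=0$, then $\Gamma(w,u)\ge\eta\delta>0$. If $d(u)>0$, then (3) gives $\Gamma(w,u)\ge\rho-\varepsilon/\delta>0$. Thus, if no vertex is good, only the $r$ copies of $p$ can be supported.

If $v$ is good, then

$$\Gamma(w^v,v)\ \le\ \eta n/\delta-\varepsilon\delta\ <\ 0,$$

so no copy of $p$ is optimal at $w^v$. Lemma 1 and the time-out argument distinguish the two cases.

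It remains to choose coordinates $e$ so that every neighbor $v$ has $d(v)>0$ for at least one choice.

- For a split variable, try every $e\in\operatorname{supp}p$. Here $p_e=1$ is the maximum, and by incomparability every neighbor vanishes at one such coordinate.
- For a split slack, try every $i\in Z$. Add the bound on $x_i$, and apply the construction to the new system with $e$ the slack. The slack is maximum at $p$, and $d(x)=x_i$ on the polytope. Every neighbor has $v_i>0$ for some $i\in Z$.

In both cases all the instances belong to $\mathcal C'$. □

The passage from $\mathcal C$ to $\mathcal C'$ cannot be omitted unless P = NP. Consider the systems

$$x_0+x_i+x_i'=1\quad(i=1,\dots,m),\qquad x\ge0.$$

Each describes a pyramid over a cube. NeighborSearch at the apex is circuit satisfiability.

Nevertheless, the solution form of MC is solvable in polynomial total time on this class. The optimal value on the cube minus the value of the apex is a concave function of $\lambda$. From any weight we can reach a corner of $\Lambda$ without increasing this function, by moving along segments to faces of smaller dimension. If we start where the function is non-positive, then all optimal vertices of the cube along the way are supported, and they form a connected subgraph of the cube. So a search through the supported vertices of the cube, started from its $k$ single-criterion optima, finds them all. The apex is tested separately.

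## 6 Concluding Remark

In both settings, and under the stated hypotheses, efficient enumeration with arbitrarily many criteria requires that each solution have only polynomially many neighbors. Whenever polynomial total time is possible there, reverse search also achieves polynomial-time delay and polynomial space.

Two questions remain. First, we have not classified MC($\mathcal C$) with unrestricted weights for classes that permit no splitting at all. The pyramids above show that a different criterion is needed. Second, Lemma 11 uses the dual of an explicit linear system. We do not know whether Theorem 12 extends to all classes over which linear functions can be minimized in polynomial time.
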